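# Tilted Cylinders: Sharp Unit Complexity for Smooth Decision Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The level sets of a computational unit determine how many units are needed to follow a curved decision boundary. Perceptrons supply hyperplanes, radial basis function (RBF) units supply spheres, and the Generative Matching Units (GMUs) of Ghosh and Motani [2026] supply round cylinders with a $k$-dimensional axis. Crediting each tangent unit with a round patch, those authors find that all three types need on the order of $\epsilon^{-(d-1)/2}$ units to approximate a $C^3$ hypersurface in $\mathbb R^d$ within $\epsilon$. We show that GMUs improve the exponent once a unit may be credited with any convex patch on which it is accurate. Every closed $C^3$ hypersurface is covered by $O(\epsilon^{-(d-1)/2+r/6})$ GMUs of order $k$, where $r=\min\{k+1,\lfloor d/2\rfloor\}$, and this exponent is optimal for every $d$ and $k$. The efficiency gap therefore grows polynomially in $1/\epsilon$. This holds against perceptrons on every boundary and, for $k\ge1$ and $d\ge4$, against RBF units on generic boundaries. When $d$ is large relative to $k$, we also determine the optimal exponent at every higher smoothness, under a generic condition on the principal curvatures. It saturates at $C^4$, with value $(d-1)/2-\max\{(k+1)/6,\,k/4\}$.

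## 1 Introduction

Universal approximation does not distinguish between computational units, so a comparison has to count them. A natural test is to follow a smooth decision boundary with pieces of unit boundaries, each tangent to the target. Ghosh and Motani [2026, Theorem 6.1] apply this test to a compact $C^3$ hypersurface $\mathcal S$ of dimension $n=d-1$ and obtain

$$N(\epsilon,\mathcal F)\approx \frac{\operatorname{vol}(\mathcal S)}{v_n(2\epsilon)^{n/2}}\;\mathbb E_{p\sim\mathcal S}\big[\Delta\kappa_{\mathcal F}(p)^{n/2}\big].\tag{1}$$

Here $v_n$ is the volume of the unit ball, and $\Delta\kappa_{\mathcal F}$ is the largest curvature mismatch left by a unit of type $\mathcal F$. The type of unit affects the constant in (1), but the power of $\epsilon$ is that of flat facets. This leaves a question: can a point-to-manifold unit lower the exponent, and by exactly how much?

**Patch Shape.** Formula (1) uses round patches, whose radius is set by the direction in which the unit fits worst. In a direction where it matches the curvature exactly, the same unit stays accurate over a distance $\epsilon^{1/3}$ instead of $\epsilon^{1/2}$. We keep the units, the tangency requirement and the Hausdorff tolerance, and allow convex patches. The aim is then to match as many directions as possible.

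**Tilted Axes.** The GMUs behind (1) have their axes along principal directions. If the principal curvatures are distinct and nonzero, such a cylinder matches at most one direction, as a sphere does. We tilt each axis direction between two principal directions. Each tilt produces one more exact match, until about half of the tangent space is matched.

## 2 Contributions

- **Exact Curvature Matching (Section 4):** An order-$k$ GMU can match any second fundamental form on $\min\{k+1,\lfloor d/2\rfloor\}$ directions, and in general on no more.
- **Sharp Scaling Law (Section 4):** We determine the worst-case exponent for $C^s$ boundaries, $2<s\le3$, in all dimensions and orders. For $C^3$ boundaries and $k\ge\lfloor d/2\rfloor-1$, it is at most $5n/12$.
- **Polynomial Efficiency Gap (Section 4):** We obtain separations between the unit types that diverge as $\epsilon\to0$, and convert the covers into classifiers.
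- **Higher Smoothness (Section 5):** In high dimensions, orders $k\ge3$ gain further by cancelling cubic terms. We prove matching lower bounds and saturation at $C^4$.

All proofs are in the Appendix.

## 3 Tangent Units and Their Patches

Throughout, $d\ge3$, $n=d-1$ and $0\le k\le n$. The boundary $\mathcal S\subset\mathbb R^d$ is a closed hypersurface (compact, embedded, without boundary) of class $C^s$, $s>2$. Non-integer $s$ refers to Hölder classes.

Near $p\in\mathcal S$, with tangent space $T_p$ and unit normal $\nu$, the points of $\mathcal S$ are $p+x+f_p(x)\nu$ with $x\in T_p$. Put $H_p=D^2f_p(0)$ and, when $s\ge3$, $C_p=D^3f_p(0)$. The eigenvalues and unit eigenvectors of $H_p$ are the principal curvatures and directions.

The boundary of an unnormalized linear GMU of order $k$ consists of the points at a fixed distance from an affine subspace of dimension at most $k$, its *axis*. Those tangent to $\mathcal S$ at $p$ have the following form.

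**Definition 3.1 (Tangent Unit).** Let $\lambda\in\mathbb R$, and let $P$ be an orthogonal projection of $T_p$ with $\dim\ker P\le k$. The tangent unit $(\lambda,P)$ of order $k$ is

$$\mathcal B=\Big\{p+x+z\nu:\ z=\tfrac\lambda2\big(|Px|^2+z^2\big)\Big\}.\tag{2}$$

Its radius is $1/|\lambda|$ and its axis is parallel to $\ker P$. RBF units have $k=0$, and perceptrons have $\lambda=0$. We admit $\lambda=0$ in every family. This can only strengthen the lower bounds, and in the upper bounds it may be replaced by $\lambda=\epsilon$.

**Definition 3.2 (Unit Complexity).** Fix a locality radius $\rho>0$. An *$\epsilon$-patch* of $\mathcal B$ is a set $\{p+x+f_p(x)\nu:x\in\Omega\}$ lying within distance $\epsilon$ of $\mathcal B$, where $\Omega\subset\{|x|\le\rho\}$ is compact, convex and contains $0$. Let $N_k(\epsilon)$ be the least number of $\epsilon$-patches of order-$k$ units that cover $\mathcal S$. Put $N_{\rm RBF}=N_0$, and define $N_{\rm MLP}$ likewise using perceptrons.

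All statements hold for every sufficiently small fixed $\rho$, as $\epsilon\to0$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $\mathcal S$, $s$ and $k$.

**Remark 3.3.** The model of (1) is the case in which $\Omega$ is a ball centered at $0$. Relaxing this is necessary for any improvement of the exponent, as the proof of Theorem 4.2(b) confirms.

## 4 Representational Efficiency up to Smoothness Three

To second order, the gap between $\mathcal S$ and the unit (2) is $\frac12\langle(H_p-\lambda P)x,x\rangle$. Round patches are governed by the norm of $H_p-\lambda P$, and convex patches by its kernel. Put

$$r_k=\min\{k+1,\lfloor d/2\rfloor\}.$$

**Proposition 4.1 (Curvature Matching).** *Let $H$ be a symmetric operator on $\mathbb R^n$.*

*(a) Some pair $(\lambda,P)$ of order $k$ with $|\lambda|\le\|H\|$ satisfies $\dim\ker(H-\lambda P)\ge r_k$.*

*(b) If $H$ has $n$ distinct nonzero eigenvalues, every pair of order $k$ satisfies $\dim\ker(H-\lambda P)\le r_k$. If this dimension is $k+1$, the kernel contains an eigenvector of $H$.*

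For example, take $H=\operatorname{diag}(1,2,3)$, $\lambda=2$, and the axis along $\sqrt3e_1-e_3$. Then $H-\lambda P$ annihilates both $e_2$ and $\sqrt3e_1+e_3$.

Write $\epsilon_s=\epsilon$ for $s\ne3$, and $\epsilon_3=\epsilon\log^2(1/\epsilon)$.

**Theorem 4.2 (Sharp Scaling Law).** *Let $2<s\le3$ and*

$$\alpha_k(s)=\frac n2-r_k\Big(\frac12-\frac1s\Big).$$

*(a) Every closed $C^s$ hypersurface satisfies $N_k(\epsilon)\lesssim\epsilon^{-\alpha_k(s)}$.*

*(b) There is a closed $C^s$ hypersurface $\mathcal S_s$ with positive principal curvatures on which $N_k(\epsilon)\gtrsim\epsilon_s^{-\alpha_k(s)}$ for every $k$.*

*In particular, the optimal exponent for $C^3$ boundaries is*

$$\frac{d-1}2-\frac{\min\{k+1,\lfloor d/2\rfloor\}}6.$$

Each additional order thus saves a factor $\epsilon^{-1/6}$, up to $k=\lfloor d/2\rfloor-1$. The separation between unit types extends well beyond the extremal surfaces.

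**Corollary 4.3 (Polynomial Efficiency Gap).** *Every closed $C^3$ hypersurface satisfies*

$$N_{\rm MLP}(\epsilon)/N_k(\epsilon)\gtrsim\epsilon^{-r_k/6}.$$

*Suppose also that at one point $p_0$ the principal curvatures are distinct and $C_{p_0}(e,e,e)\ne0$ for each principal direction $e$. This condition is open and dense in the $C^3$ topology. Then*

$$N_{\rm RBF}(\epsilon)\asymp\epsilon^{-n/2+1/6},\qquad N_{\rm RBF}(\epsilon)/N_k(\epsilon)\gtrsim\epsilon^{-(r_k-1)/6}.$$

**Remark 4.4.** The ratios in Corollary 6.2 of Ghosh and Motani [2026] do not depend on $\epsilon$, and are stated under anisotropy at every point. Moreover, their formulas give $\Delta\kappa_{\rm GMU}=\Delta\kappa_{\rm RBF}$ wherever the curvatures are positive and within a factor $3$ of each other. Corollary 4.3 gives a diverging gap on generic surfaces of this kind too, when $k\ge1$ and $d\ge4$.

The gain also appears when one counts the units of a classifier with linear gates.

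**Proposition 4.5 (From Patches to Classifiers).** *Let $2<s\le3$, and let a closed $C^s$ hypersurface $\mathcal S$ separate two classes. Then $\mathbb R^d$ can be partitioned into $O(\epsilon^{-\alpha_k(s)})$ convex polyhedra, each carrying a constant label or one thresholded order-$k$ GMU, so that every point farther than $\epsilon$ from $\mathcal S$ is labelled correctly. With perceptrons in place of GMUs, $\gtrsim\epsilon^{-n/2}$ cells are necessary.*

## 5 Smoother Boundaries and Saturation

When $d$ is much larger than $k$, the matched subspace can be chosen in many ways. We use this freedom to make the cubic term vanish on $k$ of its dimensions. Put $M_k=k+\binom{k+2}3$.

**Theorem 5.1 (Higher Smoothness).** *Let $3<s\le4$, $d\ge2k+2$ and*

$$\beta_k(s)=\frac n2-\frac{k+1}6-\max\{k-2,0\}\Big(\frac13-\frac1s\Big).$$

*(a) Let $\mathcal S$ be a closed $C^s$ hypersurface. If $k\ge3$, assume it has at least $2M_k+1$ distinct nonzero principal curvatures at every point. Then $N_k(\epsilon)\lesssim\epsilon^{-\beta_k(s)}$.*

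*(b) There is a closed $C^s$ hypersurface $\mathcal S_s$ with positive principal curvatures, independent of $k$, on which $N_k(\epsilon)\gtrsim\epsilon^{-\beta_k(s)}$. It satisfies the assumption in (a) when $d\ge4M_k+2$, and $\mathcal S_4$ is of class $C^\infty$.*

**Remark 5.2.** Since $\mathcal S_4$ is $C^\infty$, smoothness beyond $C^4$ does not improve the worst-case exponent in this range. For $k\le2$ and $d\ge2k+2$, the surface $\mathcal S_4$ also removes the logarithm from Theorem 4.2(b).

**Remark 5.3.** The assumption in (a) is generic when $d\ge4M_k+4$. Symmetric matrices with eigenvalue multiplicities $m_1,\dots,m_j$ have codimension $\sum_i(m_i-1)(m_i+2)/2\ge2(n-j)$. By jet transversality, a generic smooth hypersurface therefore has $j\ge n/2$ everywhere.

| Unit | Round patches, (1) | Convex patches, $C^3$ | Convex patches, $C^4$ to $C^\infty$ |
|---|---|---|---|
| Perceptron | $n/2$ | $n/2$ | $n/2$ |
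| RBF | $n/2$ | $n/2-1/6$ | $n/2-1/6$ |
| Order-$k$ GMU | $n/2$ | $n/2-r_k/6$ | $n/2-\max\{(k+1)/6,\,k/4\}$ |

Table 1: Worst-case exponents of $1/\epsilon$. The last GMU entry is under the conditions of Theorem 5.1, with $d\ge4M_k+2$ if $k\ge3$.

## 6 Summary of Related Work

The exponent $n/2$ is classical for polytopes [Dudley, 1974, Gruber, 1993]. Besides (1), the closest result is the spherelet bound of Li et al. [2022]. It gives $\epsilon^{-n/3}$ on the part of a manifold that is locally almost spherical, and $\epsilon^{-n/2}$ elsewhere. Contact with cylinders has been studied pointwise for surfaces in $\mathbb R^3$ and $\mathbb R^4$ [Fukui et al., 2017, Hasegawa, 2026]. Tilting a tool to match curvature is an established idea in machining [Bartoň et al., 2021].

Several of our tools come from earlier work. Davydov [2012] showed that slicing small cubes into thin convex cells improves the order of piecewise constant approximation; see also Davydov et al. [2020]. Our tiling follows that scheme. The eigenvalue pairing in Proposition 4.1 adapts the classical construction of round sections of an ellipsoid. That real cubic forms vanish on large subspaces is due to Birch [1957], and we use the bound of Dol'nikov and Karasev [2011]. Controlling anisotropic cells through invariant polynomials appears in Mirebeau [2010]. Our rough examples use Weierstrass-type series.

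## 7 Conclusion and Limitations

The order of a GMU controls the exponent of its unit complexity. On $C^3$ boundaries, each tilted axis direction lowers the exponent by $1/6$ until $\lfloor d/2\rfloor$ directions are matched, and no choice of tangent cylinders and convex patches does better in the worst case.

**Limitations:** Like (1), our results count local pieces. They give no lower bounds for networks that add the outputs of many units, and they do not address training. The constants are not tracked in $d$. For $s>3$, we do not determine the exponent when $d$ is small relative to $k$, or when the curvature assumption of Theorem 5.1(a) fails.

# Appendix

## A Summary of Appendices

Appendix B collects elementary estimates, a tiling lemma and the construction of the surfaces $\mathcal S_s$. Appendix C proves the results in the order in which they were stated. We identify symmetric operators with bilinear forms, write $c$ for positive constants, and put $\theta=\min\{1,s-2\}$. Constants in local estimates are uniform as $\rho$ decreases.

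## B Auxiliary Results

### B.1 Elementary Estimates

For bounded $\lambda$, the sheet of (2) through $p$ is the graph of

$$g(x)=\tfrac\lambda2|Px|^2+O(|x|^4).\tag{3}$$

In the other direction, consider an $\epsilon$-patch with $|\lambda|\le1/\epsilon$. Then

$$F(x):=f_p(x)-\tfrac\lambda2\big(|Px|^2+f_p(x)^2\big)\quad\text{satisfies}\quad|F|\le2\epsilon\ \text{ on }\Omega.\tag{4}$$

This is clear for $\lambda=0$. Otherwise, let $D$ be the distance from a point of the patch to the axis. Since $|D-1/|\lambda||\le\epsilon$, we have $|F|=\frac{|\lambda|}2|D^2-\lambda^{-2}|\le\epsilon+|\lambda|\epsilon^2/2$.

Lower bounds use the following *counting principle*. Suppose $U\subset\mathcal S$ has nonempty interior, and every $\epsilon$-patch with $p\in U$ has $\operatorname{vol}\Omega\lesssim m$. Then every cover has $\gtrsim1/m$ patches. Indeed, for small $\rho$, a fixed open subset of $U$ meets only patches with $p\in U$, and each of these has area $\lesssim m$.

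### B.2 Tiling

Let $p_0,p\in\mathcal S$ with $|p-p_0|\lesssim L$, where $L$ is small. Orient their normals consistently, and identify $T_{p_0}$ with $T_p$ by the smallest rotation $O_p$ taking one normal to the other. Then $\|O_p-I\|\lesssim L$, and

$$\|H_p-H_{p_0}\|\lesssim L^\theta,\qquad\|C_p-C_{p_0}\|\lesssim L^{s-3}\quad\text{(the latter for }3<s\le4).\tag{5}$$

This holds because, by the implicit function theorem, the $j$-jet of $f_p\circ O_p$ at $0$ is a smooth function of the $j$-jet of $f_{p_0}$ at the point below $p$.

**Lemma B.1.** *There is $K=K(\mathcal S)$ such that the following holds for small $L$. Let $R=\{|x_i|\le\ell_i\}\subset T_{p_0}$ be a box in orthonormal coordinates, with $L^2\le\ell_i\le L$. Any cube of side $L$ containing $p_0$ splits into $O(L^n/\prod_i\ell_i)$ convex polyhedra. Each of them has an associated $p\in\mathcal S$ with $|p-p_0|\le KL$ such that, for every $y$ in the polyhedron, the projection of $y-p$ onto $T_p$ lies in $KR$.*

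*Proof.* Tile $T_{p_0}$ by translates $a+R$, and cut the cube by the prisms $p_0+a+R+\mathbb R\nu_{p_0}$. A prism meeting the cube has $|a|\lesssim L$, which gives the count. Let $p$ be the point of $\mathcal S$ above $a$. Then $y-p=u+t\nu_{p_0}$ with $u\in R$ and $|t|\lesssim L$. Hence $y-p=O_pu+t\nu_p+O(L^2)$, and the error is absorbed because $\ell_i\ge L^2$. □

Only $O(L^{-n})$ cubes of a grid of side $L$ meet $\mathcal S$. Choose a point $p_0\in\mathcal S$ and a box in each, with the same side lengths throughout. The lemma then covers $\mathcal S$ by

$$O\Big(1\big/\textstyle\prod_i\ell_i\Big)\ \text{ graphs of functions }f_p\text{ over boxes }KR.\tag{6}$$

### B.3 The Extremal Surfaces

Let $\omega(h)=h^s$ for $s\ne3$, and $\omega(h)=h^3/\log^2(1/h)$ for $s=3$. Let $E_m(u;h)$ be the uniform distance on $[0,h]$ from $u$ to the polynomials of degree at most $m$.

**Lemma B.2.** *For each $2<s\le4$ there is a closed $C^s$ hypersurface $\mathcal S_s$, of class $C^\infty$ if $s=4$, whose principal curvatures are positive and take at least $\lfloor d/2\rfloor$ distinct values at each point. It has a compact subset $U$ with nonempty interior such that, for all $p\in U$, all unit $v\in T_p$ and $u(t)=f_p(tv)$:*

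*(i) $H_p$ has $n$ distinct eigenvalues.*

*(ii) If $s>3$ and $C_p(v,v,v)=0$, then $C_p(v,v,e)\ne0$ for every principal direction $e$.*

*(iii) If $s=4$, then $u''''\le-1$ on $[0,\rho]$. If $s<4$, then $E_4(u;h)\gtrsim\omega(h)$ for $0<h\le\rho$.*

*Proof.* **1. Construction.** Take an ellipsoid with distinct semi-axes. Its second fundamental form is a positive multiple of the restriction to a hyperplane of a positive form with simple spectrum. By interlacing, its increasingly ordered curvatures satisfy $0<\kappa_i<\kappa_{i+2}$ everywhere. These strict inequalities survive $C^2$-small perturbations and give $\lceil n/2\rceil=\lfloor d/2\rfloor$ distinct values.

Near a vertex, the ellipsoid is the graph of $g_0(x)=\frac12\sum_i\kappa_ix_i^2+O(|x|^4)$, with distinct $\kappa_i$. Put $l(x)=\sum_ix_i$ and

$$f_*(x)=\tfrac12\sum_i\kappa_ix_i^2+l(x)|x|^2-|x|^4,\qquad\varphi(x)=\sum_{i=1}^n3^i\cos x_i.$$

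If $s=4$, set $\Phi=0$. Otherwise set

$$\Phi(x)=\sum_{j\ge1}\omega_j\,\varphi(b^jx),\qquad\omega_j=\omega(b^{-j}),$$

where $b=b(n,s)\ge3$ is fixed in Step 3. Then $\Phi\in C^s$. For $s=3$ the series of third derivatives converges uniformly. For non-integer $s$, the Hölder bound between $x$ and $x'$ follows by splitting the differentiated series at $b^{-j}\approx|x-x'|$.

Let $\chi$ be a smooth cutoff equal to $1$ near $0$. Replace $g_0$ by

$$g_0+\chi(x/\delta)\,(f_*-g_0+\eta\Phi).$$

Since $f_*-g_0$ vanishes to third order, this change is $C^2$-small if first $\delta$ and then $\eta>0$ are small. Near $0$, the new surface is the graph of $f=f_*+\eta\Phi$.

The graph of $f_*$ satisfies (i) at $0$. It also satisfies (ii) there, since

$$C(v,v,v)=6l(v),\qquad C(v,v,e_i)=2+4l(v)v_i.$$

Its fourth derivative in every unit direction is $-24$. By continuity and compactness of the unit sphere, (i), (ii) and the case $s=4$ of (iii) hold for small $\eta$, $U$ and $\rho$. We may also assume $|\nabla f|\le1$ in the region considered.

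**2. Oscillation along every line.** Let $a\in\mathbb R^n$ and $\frac12\le|w|\le1$. In $\varphi(a+tw)$, group the terms that have the same nonzero frequency $|w_i|$. Each group is a sinusoid of nonzero amplitude, because $3^i>\sum_{j<i}3^j$. So this function of $t$ is analytic, bounded and nonconstant on $\mathbb R$, and hence is not a polynomial on $[0,1]$. Periodicity in $a$ and compactness give

$$E_{12}\big(t\mapsto\varphi(a+tw);1\big)\ge c_n>0.\tag{7}$$

**3. Roughness of normal sections.** Let $s<4$. It suffices to prove (iii) at the scales $\tau=b^{-j}$ with $j$ large. Let $q$ be a best approximation of degree at most $4$ to $u$ on $[0,\tau]$, with error $E$. Then $|q|\le2\sup|u|\lesssim\tau^2$ there.

Write the curve $p+tv+q(t)\nu$ as $(\xi(t),\zeta(t))$ in the coordinates of the graph of $f$. It is polynomial of degree at most $4$ and lies within $E$ of the surface. Thus

$$|f(\xi(t))-\zeta(t)|\le2E,\qquad\xi(t)=\xi_0+tw+O(\tau^2),\qquad\tfrac12\le|w|\le1.$$

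In $f(\xi(t))$, replace $f_*$ and the terms of $\Phi$ with index below $j$ by their cubic Taylor polynomials at $\xi_0$. Discard the terms with index above $j$. This gives a polynomial $Q$ of degree at most $12$ with

$$|\eta\omega_j\varphi(b^j\xi(t))-Q(t)|\le2E+O(\tau^4)+K_n\eta\,\omega_j\sum_{m\ge1}\big((1+m)^2b^{-(4-s)m}+b^{-sm}\big).$$

Here $K_n$ depends only on $n$. We used $\omega_{j-m}\le(1+m)^2b^{sm}\omega_j$ for $m<j$, and $\omega_{j+m}\le b^{-sm}\omega_j$. Fix $b$ so that $K_n$ times the sum is at most $c_n/2$.

Finally, $\varphi(b^j\xi(t))=\varphi(b^j\xi_0+(t/\tau)w)+O(\tau)$. So (7) yields

$$\tfrac12c_n\eta\,\omega_j\le2E+O(\tau^4+\tau\omega_j).$$

Since $\tau^4=o(\omega_j)$, we get $E\gtrsim\omega_j$ for large $j$. □

## C Proofs of Theoretical Results

### Proof of Proposition 4.1 (Curvature Matching)

**1. Pairing the eigenvalues.** Write $r=r_k$, so that $2r-1\le n$. Replacing $(H,\lambda)$ by $(-H,-\lambda)$ if necessary, assume that at least $r$ eigenvalues are nonnegative. Let $a_1\le\dots\le a_r$ be the $r$ smallest nonnegative ones. Set $\lambda=a_r$, and let $e$ be its vector in a fixed orthonormal eigenbasis.

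Each of the other $n-r\ge r-1$ eigenvalues is negative or at least $\lambda$. Choose $b_1,\dots,b_{r-1}$ among them. The form

$$q(x,y)=\langle Hx,Hy\rangle-\lambda\langle Hx,y\rangle$$

is nonpositive on the eigenvector of $a_i$ and nonnegative on that of $b_i$. So the plane of these two eigenvectors contains a unit vector $v_i$ with $q(v_i,v_i)=0$. These $r-1$ planes are $H$-invariant, mutually orthogonal, and orthogonal to $e$.

**2. Choosing the axis.** Let $\ker P$ be the span of the vectors $w_i=\lambda v_i-Hv_i$. Its dimension is at most $r-1\le k$. We have $\langle Hv_i,w_i\rangle=-q(v_i,v_i)=0$, so $Hv_i\perp\ker P$. Applying $P$ to $\lambda v_i=Hv_i+w_i$ gives $\lambda Pv_i=Hv_i$. Also $\lambda Pe=\lambda e=He$. This proves (a).

**3. The upper limit.** Let $V=\ker(H-\lambda P)$ and $k'=\dim\ker P$. Since $H$ is invertible, $V\cap\ker P=0$, so $\dim V\le n-k'$.

On $V\cap\operatorname{range}P$ we have $H=\lambda I$, so this intersection has dimension at most $1$. Its dimension is also at least $\dim V-k'$. Hence $\dim V\le k'+1\le k+1$. Adding the two bounds gives $2\dim V\le d$. If $\dim V=k+1$, the intersection is nonzero and supplies the eigenvector. □

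### Proof of Theorem 4.2(a) (Upper Bound)

Let $L=\epsilon^{1/s}$. At $p_0\in\mathcal S$, take $(\lambda,P)$ from Proposition 4.1(a), and an $r_k$-dimensional subspace $V$ of the kernel of $A=H_{p_0}-\lambda P$. Let $R$ have half-sides $L$ along $V$ and $\epsilon^{1/2}$ along $V^\perp$. These lie in $[L^2,L]$.

At each point $p$ supplied by Lemma B.1, use the same pair $(\lambda,P)$. By Taylor's theorem, (3) and (5), every $x\in KR$ satisfies

$$|f_p(x)-g(x)|\lesssim|A(x,x)|+L^{s-2}|x|^2+|x|^s+|x|^4\lesssim\epsilon.$$

The last step holds because $A(x,x)$ depends only on the component of $x$ in $V^\perp$. By (6), the number of patches is

$$O\big(\epsilon^{-r_k/s-(n-r_k)/2}\big)=O\big(\epsilon^{-\alpha_k(s)}\big).$$

Dividing $\epsilon$ by a constant completes the proof. □

### Proof of Theorem 4.2(b) (Lower Bound)

We argue for all $2<s\le4$, since Theorem 5.1 uses the same estimates. Consider an $\epsilon$-patch on $\mathcal S_s$ with $p\in U$ and $\operatorname{vol}\Omega>0$. Let $h=\max_\Omega|x|$, attained at $hv$, and put $A=H_p-\lambda P$.

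**1. Discarding small patches.** If $\lambda\le0$ or $\lambda>1/\epsilon$, the unit lies in $\{z\le2\epsilon\}$. Then $c|x|^2\le f_p(x)\le3\epsilon$ on $\Omega$. In this case, and also when $h^2\le\epsilon_s$, we have $\operatorname{vol}\Omega\lesssim\epsilon_s^{n/2}$, which is enough. So assume $0<\lambda\le1/\epsilon$ and $h^2\ge\epsilon_s$.

**2. Bounding the length.** We claim that

$$h^s+\lambda h^4\lesssim\epsilon_s.\tag{8}$$

Put $u(t)=f_p(tv)$. By convexity and (4),

$$F(tv)=u(t)-\tfrac\lambda2u(t)^2-\tfrac\lambda2|Pv|^2t^2$$

is bounded by $2\epsilon$ on $[0,h]$.

Suppose $s=4$. For small $\rho$ we have $(u^2)''''=6(u'')^2+8u'u'''+2uu''''\ge c$. With Lemma B.2(iii), the fourth derivative of $F(tv)$ is at most $-c(1+\lambda)$. A fourth difference with step $h/4$ gives $(1+\lambda)h^4\lesssim\epsilon$.

Suppose $s<4$. Then $u(t)^2=\frac14H_p(v,v)^2t^4+O(t^{4+\theta})$. For small $\rho$ it follows that

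$$E_3(u^2;h)\gtrsim h^4,\qquad E_4(u^2;h)\lesssim h^{4+\theta}.$$

Also $E_3(u;h)\lesssim h^s$ by Taylor's theorem. The bound on $F$ gives $\frac\lambda2E_3(u^2;h)\le2\epsilon+E_3(u;h)$, so $\lambda h^4\lesssim\epsilon+h^s$. It then gives

$$\omega(h)\lesssim E_4(u;h)\le2\epsilon+\tfrac\lambda2E_4(u^2;h)\lesssim\epsilon+h^{s+\theta}.$$

For small $\rho$ the last term is absorbed, so $\omega(h)\lesssim\epsilon$. As $h\ge\epsilon$, this implies $h^s\lesssim\epsilon_s$, and (8) follows.

**3. Isolating the Taylor forms.** By (4), (8) and Taylor's theorem, on $\Omega$ we have

$$\tfrac12A(x,x)=O(\epsilon_s)\quad(s\le3),\qquad\tfrac12A(x,x)+\tfrac16C_p(x,x,x)=O(\epsilon)\quad(s>3).$$

In the second case, evaluating at $x$ and $x/2$ bounds the two terms separately. Sums of at most three points of $\Omega$ lie in $3\Omega$. Polarization therefore gives, for $x,y,z\in\Omega$,

$$|A(x,y)|\lesssim\epsilon_s,\qquad|C_p(x,y,z)|\lesssim\epsilon\quad\text{(the latter for }s>3).\tag{9}$$

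**4. Bounding the volume.** Choose $x_1,\dots,x_n\in\Omega$ to maximize $\Delta=|\det(x_1,\dots,x_n)|$. By Cramer's rule, $\Omega\subset\{\sum_it_ix_i:|t_i|\le1\}$, so $\operatorname{vol}\Omega\le2^n\Delta$. If a bilinear form $B$ is $O(\epsilon_s)$ on $\Omega\times\Omega$, then

$$\Delta^2|\det B|=\big|\det\big(B(x_i,x_j)\big)_{i,j}\big|\lesssim\epsilon_s^n.\tag{10}$$

Apply this to $B=A+\mu I$ for $|\mu|\le\mu_0:=\epsilon_s/h^2\le1$, and write $\det(A+\mu I)=\sum_ja_j\mu^j$. Equivalence of norms on polynomials of degree at most $n$ gives

$$\Delta^2|a_j|\,\mu_0^j\lesssim\epsilon_s^n\qquad(0\le j\le n).\tag{11}$$

We claim that $\max_{j\le r_k}|a_j|\ge c$. Let $\Lambda=1+\max_{p\in U}\|H_p\|$. For $0\le\lambda\le\Lambda$, the parameters $(p,\lambda,P)$ range over a compact set. The coefficient $a_j$ with $j=\dim\ker A$ is nonzero, and this $j$ is at most $r_k$ by Proposition 4.1(b). The claim follows by continuity.

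For $\lambda\ge\Lambda$, write $H_p$ in blocks with respect to $\ker P\oplus\operatorname{range}P$. Then

$$|a_0|=\det H_{11}\cdot\big|\det\big(H_{22}-H_{21}H_{11}^{-1}H_{12}-\lambda I\big)\big|\ge c,$$

because $H_p$ is uniformly positive definite and its Schur complement has spectrum in $[0,\Lambda-1]$.

Now (11) and (8) give

$$\operatorname{vol}\Omega\lesssim\epsilon_s^{(n-r_k)/2}h^{r_k}\lesssim\epsilon_s^{(n-r_k)/2+r_k/s}.\tag{12}$$

The counting principle completes the proof. □

Since $r_k<n$, Step 4 also shows $\|A\|\ge c$. If $\Omega$ is a ball centered at $0$, then (9) forces $h^2\lesssim\epsilon_s$. So $\mathcal S_4$ needs $\gtrsim\epsilon^{-n/2}$ round patches, as stated in Remark 3.3.

### Proof of Corollary 4.3 (Polynomial Efficiency Gap)

By Theorem 4.2(a), only lower bounds for $N_{\rm MLP}$ and $N_{\rm RBF}$ are needed.

**1. Perceptrons.** Near a point of $\mathcal S$ farthest from the origin, $H_p$ is definite. Hyperplane patches there satisfy $c|x|^2\le|f_p(x)|\le\epsilon$. The counting principle gives $N_{\rm MLP}\gtrsim\epsilon^{-n/2}$.

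**2. Averaged derivatives.** Consider a patch of positive volume with $P=I$ and $p$ near $p_0$. If $|\lambda|>1/\epsilon$, then $|x|\le3\epsilon$ on $\Omega$. If $\Lambda\le|\lambda|\le1/\epsilon$ for a large constant $\Lambda$, then $|x|^2\le|F(x)|\le2\epsilon$. In both cases $\operatorname{vol}\Omega\lesssim\epsilon^{n/2}$, so assume $|\lambda|\le\Lambda$.

By John's ellipsoid theorem, $\Omega$ contains an ellipsoid $\{x_0+Ty:|y|\le1\}$ with $|\det T|\gtrsim\operatorname{vol}\Omega$. Fix a smooth probability density $\psi$ supported in the open unit ball, and set

$$\bar A=\int D^2F(x_0+Ty)\,\psi(y)\,dy,\qquad\bar C=\int D^3F(x_0+Ty)\,\psi(y)\,dy.$$

Integration by parts and (4) show that the forms $\bar A(T\cdot,T\cdot)$ and $\bar C(T\cdot,T\cdot,T\cdot)$ have entries $O(\epsilon)$. Moreover, $(\bar A,\bar C)$ is uniformly as close as we like to $(H_{p_0}-\lambda I,\,C_{p_0})$ once $\rho$ and $|p-p_0|$ are small.

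**3. An invariant.** With $A^*$ the adjugate of $A$, and summing over repeated indices, define

$$\mathcal J(A,C)=C_{ijl}\,C_{i'j'l'}\,A^*_{ii'}A^*_{jj'}A^*_{ll'}.$$

This polynomial is homogeneous of degree $3n-1$. Composing both forms with $T$ multiplies it by $(\det T)^6$. Hence

$$|\det T|^2\,|\det\bar A|\lesssim\epsilon^n,\qquad|\det T|^6\,|\mathcal J(\bar A,\bar C)|\lesssim\epsilon^{3n-1}.$$

If $H_{p_0}-\lambda I$ is singular, its adjugate is $\gamma ee^\top$ for a principal direction $e$ and some $\gamma\ne0$. In that case $\mathcal J(H_{p_0}-\lambda I,C_{p_0})=\gamma^3C_{p_0}(e,e,e)^2\ne0$. Compactness in $\lambda$ now gives $|\det\bar A|+|\mathcal J(\bar A,\bar C)|\ge c$.

Thus $\operatorname{vol}\Omega\lesssim\epsilon^{n/2-1/6}$, and the counting principle applies. The hypothesis is open by continuity. It is dense because it can be arranged by adding a small cut-off cubic polynomial to one local graph. □

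### Proof of Proposition 4.5 (From Patches to Classifiers)

**1. GMUs.** Use the grid from the proof of Theorem 4.2(a) inside a bounded box containing $\mathcal S$. The exterior of the box splits into $2d$ convex pieces. The cubes that miss $\mathcal S$ merge, column by column, into $O(L^{-n})$ boxes. The label is constant on each of these pieces.

Split the remaining cubes by Lemma B.1. A point of a resulting cell is $p+x+z\nu$ with $x\in KR$ and $|z|\lesssim L$. Its true label is determined by the sign of $z-f_p(x)$, and its side of the cylinder by the sign of $z-g(x)$. These signs differ only if $|z-f_p(x)|\le|f_p(x)-g(x)|\lesssim\epsilon$. Dividing $\epsilon$ by a constant gives the claim.

**2. Perceptrons.** Near a point with definite $H_p$, write $\mathcal S$ as the graph of a function $f$ with $D^2f\ge cI$ and $|\nabla f|\le1$. For a large constant $K'$, take $\gtrsim\epsilon^{-n/2}$ points $x_i$ that are $K'\sqrt\epsilon$ apart in a small fixed ball.

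The points $(x_i,f(x_i)-3\epsilon)$ lie below $\mathcal S$ at distance greater than $\epsilon$. Their pairwise midpoints lie above $\mathcal S$ at distance greater than $\epsilon$. Each cell splits into at most two convex sets of constant predicted label, and each such set contains at most one of the points. □

### Proof of Theorem 5.1(a) (Upper Bound)

For $k\le2$, the claim is Theorem 4.2(a) with $s=3$. Let $k\ge3$ and $M=M_k$. We use the degree-three case of Dol'nikov and Karasev [2011, Theorem 4]: *every real cubic form on a space of dimension at least $k+\binom{k+2}3$ vanishes on some $k$-dimensional subspace.*

**1. Cancelling the cubic term.** By compactness, at each $p_0$ we can select $2M+1$ eigenvalues of $H=H_{p_0}$ that are at distance at least $c$ from each other and from $0$. Orient the normal so that at least $M+1$ of them are positive.

Apply Step 1 of the proof of Proposition 4.1 to the span of their eigenvectors, with $r=M+1$. This gives an eigenvalue $\lambda>0$, its eigenvector $e$, and a space $Z=\operatorname{span}(v_1,\dots,v_M)$ on which the bilinear form $q$ vanishes. Both $Z$ and $HZ$ are orthogonal to $e$. Choose a $k$-dimensional subspace $V\subset Z$ on which $C_{p_0}$ vanishes.

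**2. An adjustable axis.** Let $J:V\to T_{p_0}$ be the inclusion, and put $G=J^\top HJ/\lambda$. Since $q$ vanishes on $V$, we have $(HJ/\lambda)^\top(HJ/\lambda)=G$. Consequently, for $x\in V$,

$$\langle Gx,x\rangle=|Hx|^2/\lambda^2,\qquad\langle(I-G)x,x\rangle=|\lambda x-Hx|^2/\lambda^2.$$

The separation of the selected eigenvalues therefore puts the spectrum of $G$ in $[c',1-c']$, with $c'>0$ independent of $p_0$.

The map $\Gamma=HJ/\lambda-JG$ satisfies $J^\top\Gamma=0$ and $\Gamma^\top\Gamma=G-G^2$. So $J'=\Gamma(G-G^2)^{-1/2}$ is an isometry whose range is orthogonal to $V$ and to $e$. For a symmetric operator $X$ on $V$ with spectrum in $(0,1)$, define

$$Y(X)=J(I-X)^{1/2}-J'X^{1/2},\qquad P(X)=I-Y(X)Y(X)^\top.$$

As $Y(X)$ is an isometry, $P(X)$ is an orthogonal projection with a $k$-dimensional kernel. It depends on $X$ in a uniformly Lipschitz way near $G$, and

$$P(X)J=JX+J'(X-X^2)^{1/2},\qquad P(X)e=e.$$

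In particular, $J^\top P(X)J=X$ and $\lambda P(G)J=HJ$. So $A=H-\lambda P(G)$ annihilates $V\oplus\mathbb Re$.

**3. The patches.** Let $L=\epsilon^{1/s}$ and $\ell=\epsilon/L^2$, so that $L^2\le\epsilon^{1/2}\le\ell\le L$. Give $R$ half-sides $L$ along $V$, $\ell$ along $e$, and $\epsilon^{1/2}$ in the remaining directions.

At a point $p$ supplied by Lemma B.1, use the unit $(\lambda,P(G_p))$, where $G_p=J^\top H_pJ/\lambda$. By (5), $\|G_p-G\|\lesssim L$. Hence $A_p=H_p-\lambda P(G_p)$ satisfies $\|A_p-A\|\lesssim L$. Both $A_p$ and $A$ vanish on $V\times V$.

Every $x\in KR$ has norm $O(L)$ and lies within $O(\ell)$ of $V$. Therefore

$$|A(x,x)|\lesssim\epsilon,\qquad|(A_p-A)(x,x)|\lesssim L^2\ell=\epsilon,\qquad|C_{p_0}(x,x,x)|\lesssim L^2\ell=\epsilon.$$

By (5), replacing $C_{p_0}$ with $C_p$ costs $O(L^{s-3}L^3)=O(\epsilon)$. The remainders in Taylor's theorem and in (3) are $O(L^s+L^4)=O(\epsilon)$. Thus $|f_p-g|\lesssim\epsilon$ on $KR$.

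By (6), the number of patches is

$$O\big(L^{-k}\ell^{-1}\epsilon^{-(n-k-1)/2}\big)=O\big(\epsilon^{-(n-k+1)/2-(k-2)/s}\big)=O\big(\epsilon^{-\beta_k(s)}\big).$$

Dividing $\epsilon$ by a constant completes the proof. □

### Proof of Theorem 5.1(b) (Lower Bound)

Take $\mathcal S_s$ from Lemma B.2. It satisfies the assumption in (a) when $\lfloor d/2\rfloor\ge2M_k+1$. Keep the notation and reductions of the proof of Theorem 4.2(b), where now $\epsilon_s=\epsilon$. We show that $\operatorname{vol}\Omega\lesssim\epsilon^{\beta_k(s)}$.

**1. A thin direction.** Define the vector $m$ by $\langle m,x\rangle=C_p(v,v,x)$. Since $hv\in\Omega$, (9) gives $|\langle m,x\rangle|\lesssim\epsilon/h^2$ on $\Omega$. Thus (10) applies to

$$B=A+\mu I+t\,mm^\top,\qquad|\mu|\le\mu_0,\quad|t|\le t_0:=h^4/\epsilon.$$

We have $\det B=\det(A+\mu I)+t\,m^\top(A+\mu I)^*m$, where $^*$ denotes the adjugate. The coefficient $\sigma$ of $t\mu^k$ therefore satisfies

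$$\Delta^2|\sigma|\,t_0\,\mu_0^k\lesssim\epsilon^n.\tag{13}$$

**2. Nondegeneracy.** We claim that

$$\max\big\{|a_0|,\dots,|a_k|,\ |\sigma|,\ |C_p(v,v,v)|\big\}\ge c.\tag{14}$$

For $\lambda\ge\Lambda$, we already know that $|a_0|\ge c$. For $0\le\lambda\le\Lambda$, compactness reduces the claim to showing that these quantities do not all vanish.

Suppose $a_0=\dots=a_k=0$ and $C_p(v,v,v)=0$. By Proposition 4.1(b), $\ker A$ has dimension $k+1$ and contains a principal direction $e$. Diagonalizing $A$ shows that $\sigma$ is the product of its nonzero eigenvalues times the squared norm of the projection of $m$ onto $\ker A$. By Lemma B.2(ii), $\langle m,e\rangle\ne0$. Hence $\sigma\ne0$.

**3. The volume bound.** If $|C_p(v,v,v)|\ge c$, then (9) gives $h\lesssim\epsilon^{1/3}$. In this case, and also when $h\le\epsilon^{1/3}$, the first inequality in (12) yields

$$\operatorname{vol}\Omega\lesssim\epsilon^{n/2-(k+1)/6}\le\epsilon^{\beta_k(s)}.$$

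Otherwise $h>\epsilon^{1/3}$, and by (14) one of $|a_0|,\dots,|a_k|,|\sigma|$ is at least $c$. We have $\mu_0\le1$, and $t_0\lesssim1$ by (8). So either (11) or (13) gives $\Delta^2t_0\mu_0^k\lesssim\epsilon^n$. This means

$$\operatorname{vol}\Omega\lesssim\epsilon^{(n-k+1)/2}h^{k-2}=\epsilon^{n/2-(k+1)/6}\big(h/\epsilon^{1/3}\big)^{k-2}.$$

By (8), $1<h/\epsilon^{1/3}\lesssim\epsilon^{1/s-1/3}$. The right side is therefore $O(\epsilon^{\beta_k(s)})$, and the counting principle completes the proof. □
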